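# A Short Proof of the Robust Minimax Bound for Universal Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract—** Takeuchi and Barron proposed a modified Jeffreys mixture and outlined a proof that its relative redundancy is asymptotically at most the minimax value of the ordinary redundancy. We give a short and complete proof for the same code. The family of codes is assumed to be i.i.d., with a compact parameter set, positive and twice continuously differentiable densities, and continuous positive definite Fisher information equal to the covariance of the score. It is also assumed to satisfy their exponential moment condition. Their conditions on the source are not needed: the bound holds uniformly over all i.i.d. sources.

**Keywords—** universal coding, relative redundancy, misspecification, Bayes mixture, Jeffreys prior, exponential tilting

## 1 Introduction

We give a simple proof of the theorem of Takeuchi and Barron [6] on relative redundancy. This criterion compares the expected length of a code with that of the best member of a parametric family, when the source need not belong to the family.

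For sources inside the family, Clarke and Barron [1, 2] determined the minimax redundancy up to $o(1)$. The theorem of [6] says that the same value is attained over a nonparametric class of i.i.d. sources, subject to moment conditions on the family and on the source. The code is a Jeffreys mixture with a small added mixture of exponentially tilted densities. The argument in [6] is an outline, and its regularity conditions are not listed.

Feder and Polyanskiy [4] later gave a complete proof for the Gaussian location family and all i.i.d. sources, using a different code. Tilted mixtures are analyzed in detail in [7] for the pointwise regret. Vituri and Feder [8] review the misspecified problem and study mixtures confined to the family. We know of no earlier complete proof of the theorem of [6] for general families.

Our proof starts from one observation. For every data sequence, the tilted part of the code rewards each parameter value at which the empirical information matrices differ from the Fisher information. This reward pays for the Taylor remainder of the log likelihood, so a lower bound on the mixture follows from Jensen's inequality. Probability enters only through an elementary inequality for i.i.d. sums. No third derivatives, concentration bounds or exceptional events are needed.

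The code, and the idea that tilting compensates for mismatched information, are due to [6]. The gain of $d/2$ from the squared score is as in [1]. Our three tools are also standard: Jensen's inequality with a Gaussian comparison density (see [5]), averaging along rays as in the proof of Morrey's inequality [3], and truncation with a fourth moment bound in the manner of Paley and Zygmund. What we contribute is their use at all nearby parameter values at once.

## 2 Relative Redundancy

Let $p(x|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be probability densities with respect to a $\sigma$-finite measure on $\mathcal X$, and put $p(x^n|\theta)=\prod_{t=1}^n p(x_t|\theta)$. Fix a nonempty compact set $\Theta_c\subset\Theta^\circ$. The family of codes is $C=\{p(\cdot|\theta):\theta\in\Theta_c\}$. Let $\mathcal P$ be the class of all i.i.d. sources on $\mathcal X$. Logarithms are natural.

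For a density $q$ on $\mathcal X^n$ and a class $S\subset\mathcal P$, the worst case relative redundancy is

$$R_n(q,S,C)\stackrel{\rm def}{=}\sup_{r\in S}\ \sup_{\theta\in\Theta_c}E_r\log\frac{p(x^n|\theta)}{q(x^n)}.$$

This form, used in [4], agrees with the difference of expected code lengths in [6] whenever that difference is defined. For the code below and large $n$, the logarithm is bounded above, so the expectation exists for every source.

With $\nabla$ denoting the gradient in $\theta$, put

$$\hat J(x,\theta)=-\nabla^2\log p(x|\theta),\qquad \hat I(x,\theta)=\nabla\log p(x|\theta)\,\nabla\log p(x|\theta)^{\top}.$$

The Fisher information is $J(\theta)=E_\theta\hat J(x,\theta)$, and $C_J(K)=\int_K\sqrt{\det J(\theta)}\,d\theta$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\cdot|_1$ for the sum of the absolute values of the entries.

## 3 Minimax Code

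Let $K_0\subset\Theta$ be compact, with $\Theta_c$ in its interior. Collect the two differences of information matrices in one vector,

$$T(x,\theta)\stackrel{\rm def}{=}\bigl(\hat J(x,\theta)-J(\theta),\ \hat I(x,\theta)-J(\theta)\bigr)\in\mathbb R^{2d^2}.$$

This is the pair $(U,V)$ of [6]. The symbols $T(x^n,\theta)$, $\hat J(x^n,\theta)$ and $\hat I(x^n,\theta)$ denote averages over $x_1,\dots,x_n$.

The following are the only regularity conditions we use.

**Condition 0** *For every $x$, the density $p(x|\theta)$ is positive and twice continuously differentiable in $\theta\in K_0$. On $K_0$, the matrix $J$ is continuous and positive definite, and $E_\theta\hat I(x,\theta)=J(\theta)$.*

In particular, $E_\theta T(x,\theta)=0$. The next condition is Condition 1 of [6].

**Condition 1** *There are $b>0$ and $C_0<\infty$ such that, with $D=[-b,b]^{2d^2}$,*

$$\lambda(\theta,u)\stackrel{\rm def}{=}E_\theta\, e^{u\cdot T(x,\theta)}\le C_0\qquad(\theta\in K_0,\ u\in D).$$

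Let $p_e(x|\theta,u)=p(x|\theta)e^{u\cdot T(x,\theta)}/\lambda(\theta,u)$, extended to sequences by products. The code of [6] is

$$m_n(x^n)=(1-\epsilon_n)\int_{K_n}p(x^n|\theta)w_{K_n}(\theta)\,d\theta+\epsilon_n\int_{K_0\times D}p_e(x^n|\theta,u)\,w(\theta,u)\,d\theta\,du .$$

Its ingredients are as follows.

- $w_{K_n}=\sqrt{\det J}/C_J(K_n)$ is the Jeffreys prior on $K_n$, and $w$ is a prior density with $\inf w>0$.
- $\epsilon_n\to0$ at a polynomial rate. We use only $\epsilon_n\to0$ and $\log(1/\epsilon_n)=O(\log n)$.
- The compact sets $K_n\subset K_0$ shrink slowly to $\Theta_c$. By this we mean that $1_{K_n}\to1_{\Theta_c}$ pointwise and $\sqrt n\,\mathrm{dist}(\Theta_c,\mathbb R^d\setminus K_n)\to\infty$.

**Theorem 1** *Under Conditions 0 and 1, the code $m_n$ satisfies*

$$\limsup_{n\to\infty}\Bigl(R_n(m_n,\mathcal P,C)-\frac d2\log\frac n{2\pi e}\Bigr)\le\log C_J(\Theta_c).$$

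Theorem 1 of [6] is this bound for a subclass $S'\subset\mathcal P$, so it follows at once. That subclass consists of sources whose Kullback-Leibler projection lies in $\Theta_c$ and which obey a uniform moment bound on $T$ (Condition 2 of [6]).

As for the lower bound, Clarke and Barron [2] proved under their regularity conditions that $\inf_qR_n(q,C,C)=(d/2)\log(n/2\pi e)+\log C_J(\Theta_c)+o(1)$. When those conditions also hold, $m_n$ is therefore asymptotically minimax for every class $S$ with $C\subset S\subset\mathcal P$. The proof below does not use this result.

### Proof of the Theorem

We first show that $m_n$ dominates a Jeffreys mixture with a reward for large $T$.

**Lemma 1** *For each fixed $a>0$, uniformly in $x^n$,*

$$m_n(x^n)\ge(1-o(1))\int_{K_n}p(x^n|\theta)\,e^{a|T(x^n,\theta)|_1}\,w_{K_n}(\theta)\,d\theta .$$

*Proof.* For $0\le s\le1$, the power series gives $e^{sy}\le1+sy+s^2(e^y+e^{-y})$. Since $E_\theta T=0$, it follows that $\lambda(\theta,u/\sqrt n)^n\le(1+2C_0/n)^n\le e^{2C_0}$ for $u\in D$. Write $T=T(x^n,\theta)$ and restrict the tilt to $D/\sqrt n$. Then

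$$\frac{\int_Dp_e(x^n|\theta,u)\,du}{p(x^n|\theta)}\ \ge\ \frac{e^{-2C_0}}{n^{d^2}}\int_De^{\sqrt n\,u\cdot T}du\ \ge\ \frac{e^{-2C_0}(b/2)^{2d^2}}{n^{d^2}}\,e^{b\sqrt n\,|T|_1/2}.$$

The last step keeps only those $u$ for which each $u_i$ has the sign of $T_i$ and $|u_i|\ge b/2$.

For large $n$, the set $K_n$ contains a ball of radius $n^{-1/2}$, so $\sup w_{K_n}=O(n^{d/2})$. Hence there is a constant $\kappa$ such that, for large $n$,

$$m_n(x^n)\ge\int_{K_n}p(x^n|\theta)\Bigl[(1-\epsilon_n)+n^{-\kappa}e^{b\sqrt n\,|T|_1/2}\Bigr]w_{K_n}(\theta)\,d\theta .$$

Apply $A+B\ge A^{1-\alpha}B^\alpha$ with $\alpha=2a/(b\sqrt n)\le1$. The bracket is at least $(1-\epsilon_n)n^{-\kappa\alpha}e^{a|T|_1}$, and $n^{-\kappa\alpha}\to1$. ∎

The next lemma is the probabilistic input. It assumes neither centering nor moments. For $M\ge1$, put $\psi(y)=\min(|y|^2,M^2)$, which is $2M$-Lipschitz.

**Lemma 2** *Let $y_1,\dots,y_n$ be i.i.d. in $\mathbb R^d$, and let $Z=\sum_ty_t$ and $Q=\sum_t|y_t|^2$. Then*

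$$E\psi(Z)\ge d-96d^2/M^2-(1+M^2)\,E|Q-d| .$$

*Proof.* Replace $y_t$ by $y'_t=y_t1\{|y_t|^2\le2d\}$, and call the resulting sums $Z'$ and $Q'$. If any term changes, then $|Q-d|>d$. So in all cases

$$Q'\ge d-|Q-d|,\qquad \psi(Z)\ge\psi(Z')-M^2|Q-d|. \tag{1}$$

Because the $y'_t$ are i.i.d.,

$$E|Z'|^2=EQ'+n(n-1)|Ey'_1|^2\ge d-E|Q-d| .$$

Let $\tau^2=\max(d,E|Z'|^2)$ and $\sigma^2=E|Z'-EZ'|^2\le\tau^2$. Since $|y'_t-Ey'_t|^2\le8d$, expanding the fourth power gives $E|Z'-EZ'|^4\le3\sigma^4+8d\sigma^2\le11\tau^4$. Together with $|EZ'|\le\tau$, this yields $E|Z'|^4\le8(1+11)\tau^4$.

The vector $W=\sqrt d\,Z'/\tau$ therefore satisfies

$$|W|\le|Z'|,\qquad E|W|^2=\min(d,E|Z'|^2)\ge d-E|Q-d|,\qquad E|W|^4\le96d^2 .$$

Take expectations in $\psi(Z')\ge\psi(W)\ge|W|^2-|W|^4/M^2$ and use (1). ∎

The third lemma takes the place of the Laplace approximation. It holds for every $n$.

**Lemma 3** *For each $\eta>0$ there are $M\ge1$ and $L>0$, depending only on $\eta$ and $d$, with the following property. Let $f_1,\dots,f_n$ be i.i.d. random $C^2$ functions on $B=\{z\in\mathbb R^d:|z|\le2M\}$ with $f_t(0)=0$. Put $f=\sum_tf_t$ and*

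$$\Delta(z)=\bigl\|\nabla^2f(z)+I_d\bigr\|+\Bigl|\sum_t|\nabla f_t(z)|^2-d\Bigr|,\qquad F=\log\int_Be^{f(z)+L\Delta(z)}dz .$$

*Then $F$ is bounded below by a constant, and $EF\ge(d/2)\log(2\pi e)-\eta$.*

*Proof.* We choose $M$ and $L\ge4M^2$ at the end. Below, $c$ and $c_1$ denote positive constants that depend only on $M$ and $d$. Write

$$f(z)=Z\cdot z-|z|^2/2+g(z),\qquad Z=\nabla f(0).$$

Then $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le\Delta$. So at every point of $B$ on the ray in a unit direction $\omega$,

$$|\nabla g|\le\int_0^{2M}\Delta(s\omega)\,ds,\qquad |g|\le2M\int_0^{2M}\Delta(s\omega)\,ds .$$

Let $\mu(z)\propto|z|^{1-d}$ be the probability density on $B$ with uniform direction and uniform radius, and put $\delta=\int\mu\Delta$. Averaging over $\omega$ gives $\int\mu|\nabla g|\le2M\delta$ and $\int\mu|g|\le4M^2\delta$. Since $\mu$ is bounded away from zero on $B$, we also have

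$$\int_B\bigl(|g|+|\nabla g|+\Delta\bigr)dz\le c\,\delta. \tag{2}$$

By Jensen's inequality, for a probability density $\rho$ on $B$ with finite entropy,

$$F\ge\int\rho(z)\Bigl(Z\cdot z-\frac{|z|^2}2+g(z)+L\Delta(z)-\log\rho(z)\Bigr)dz. \tag{3}$$

First take $\rho=\mu$. The linear term vanishes by symmetry, and $\int\mu\log\mu$ is finite. Hence

$$F\ge(L-4M^2)\,\delta-c. \tag{4}$$

In particular, $F$ is bounded below.

Next let $h$ be the point nearest to $Z$ with $|h|\le M$, so that $|h|^2=\psi(Z)$ and $(Z-h)\cdot h\ge0$. Take

$$\rho(z)=\frac{e^{-|z-h|^2/2}\,1\{|z-h|\le M\}}{G_M},\qquad G_M=\int_{|z|\le M}e^{-|z|^2/2}dz .$$

This density is supported in $B$, has mean $h$, and is at most $1/G_M$. On its support,

$$Z\cdot z-|z|^2/2-\log\rho(z)=(Z-h)\cdot z+|h|^2/2+\log G_M .$$

Dropping $L\Delta\ge0$ from (3) and using (2), we obtain

$$F\ge\log G_M+\psi(Z)/2-c\,\delta. \tag{5}$$

It remains to bound $E\psi(Z)$. Since $\nabla f(z)=Z-z+\nabla g(z)$,

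$$\psi(Z)\ge\psi(\nabla f(z))-2M\bigl(|z|+|\nabla g(z)|\bigr).$$

For each fixed $z$, apply Lemma 2 to $y_t=\nabla f_t(z)$, for which $|Q-d|\le\Delta(z)$. Then average uniformly over $|z|\le M^{-2}$ and use (2). This gives $E\psi(Z)\ge d-96d^2/M^2-2/M-c\,E\delta$. With (5),

$$EF\ge\Bigl(\log G_M+\frac d2-\frac{48d^2}{M^2}-\frac1M\Bigr)-c_1E\delta. \tag{6}$$

As $M\to\infty$, the expression in parentheses tends to $(d/2)\log(2\pi e)$. Fix $M$ so that it is within $\eta/2$ of this limit. Then fix $L$ so large that the right side of (4) is at least $(d/2)\log(2\pi e)$ at $\delta=\eta/(2c_1)$. If $E\delta\le\eta/(2c_1)$, the claim follows from (6). Otherwise it follows from the expectation of (4). ∎

*Proof of Theorem 1.* Fix $\eta>0$ and take $M$ and $L$ from Lemma 3. For $\theta\in\Theta_c$, write $J=J(\theta)$ and define, for $z\in B$,

$$\theta_z=\theta+(nJ)^{-1/2}z,\qquad f_t(z)=\log\frac{p(x_t|\theta_z)}{p(x_t|\theta)} .$$

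Below, $o(1)$ is nonrandom and uniform in $\theta$, $z$ and $x^n$. We have $\theta_z\in K_n$ for all large $n$, and $J(\theta_z)=J+o(1)$. Differentiation gives

$$\nabla^2f(z)+I_d=J^{-1/2}\bigl(J-\hat J(x^n,\theta_z)\bigr)J^{-1/2},$$

$$\sum_t|\nabla f_t(z)|^2-d=\mathrm{tr}\,J^{-1}\bigl(\hat I(x^n,\theta_z)-J\bigr).$$

Hence $\Delta(z)\le\gamma\,|T(x^n,\theta_z)|_1+o(1)$, where $\gamma=\max_{K_0}\|J^{-1}\|$.

Apply Lemma 1 with $a=\gamma L$, and restrict the integral to $\{\theta_z:z\in B\}$. There $w_{K_n}(\theta_z)\,d\theta_z=(1+o(1))\,dz/(n^{d/2}C_J(K_n))$. Therefore, for every $x^n$,

$$\log\frac{p(x^n|\theta)}{m_n(x^n)}\le\frac d2\log n+\log C_J(K_n)-F+o(1). \tag{7}$$

Under any $r\in\mathcal P$ the functions $f_t$ are i.i.d., so Lemma 3 yields

$$R_n(m_n,\mathcal P,C)\le\frac d2\log\frac n{2\pi e}+\log C_J(K_n)+\eta+o(1).$$

By dominated convergence, $C_J(K_n)\to C_J(\Theta_c)$. Since $\eta$ is arbitrary, the theorem follows. ∎

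## 4 Discussion

### 4.1 Comparison with the Original Argument

The outline in [6] divides the sources according to whether $E_rT(x,\tilde\theta)$ exceeds about $n^{-1/4}$, where $\tilde\theta$ is the projection of the source. In each case it states estimates that hold with high probability. To complete that argument, one must prove concentration of $T$, control a cubic Taylor remainder, and control the dependence of $p_e$ on $\theta$. One must then pass from high probability to expectation, uniformly over the sources.

These steps do not arise here. Lemma 1 integrates over the tilt at fixed $\theta$, so $p_e$ is never differentiated. The reward is collected throughout a neighborhood, so by (2) it bounds the Taylor remainder directly. Inequality (7) holds for all sequences, so its expectation can be taken at once. Finally, Lemma 2 needs no centering, so the projection of the source plays no role.

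### 4.2 Regret of the Same Code

Independence is used only in Lemma 2, which supplies the term $d/2$. Without it, (4) and (5) still give $F\ge(d/2)\log2\pi-\eta$ for every sequence. To see this, drop $\psi(Z)\ge0$ from (5) and repeat the last paragraph of the proof of Lemma 3 with $\delta$ in place of $E\delta$. By (7), under Conditions 0 and 1,

$$\sup_{x^n}\ \sup_{\theta\in\Theta_c}\log\frac{p(x^n|\theta)}{m_n(x^n)}\le\frac d2\log\frac n{2\pi}+\log C_J(K_n)+o(1).$$

This is the asymptotic value of the minimax regret found in [7].

### 4.3 Scope of Condition 1

Condition 1 holds for the Gaussian location family when $b<1/(2d)$. Theorem 1 thus recovers, with the code of [6], the upper bound of [4] for arbitrary i.i.d. sources. On the other hand, Condition 1 requires an exponential moment of the squared score, which excludes the Poisson family, for example. This restriction is already present in [6], where it makes the tilted densities well defined, and we have not removed it.
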